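# HOW MINIMAL CAN PREDICTIONS BE? A THRESHOLD AT RATIO 2 FOR ONLINE CLASS CONSTRAINT SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online class constraint scheduling, jobs arrive one by one and must be placed on $m$ identical machines, each of which serves at most $k$ job classes. Guyot and Lassota [ICLR'25] showed that predicting the size of every class lowers the competitive ratio for the makespan from $m$ to $2+\varepsilon$. We determine how many bits have to be predicted, over all prediction models, for algorithms that know the set of classes and the optimal makespan.

The answer has a threshold at ratio 2. Fix a ratio $r$ and let $m$ and $k$ be sufficiently large. For $1<r<2$, the shortest sufficient prediction has $\Theta\big(mk\,(2-r)^2\log\frac{2}{r-1}\big)$ bits. For $r>2$, it has between $\Omega_r(m)$ and $O_r(m)+O(\log k)$ bits. For all $m\ge2$, all $k$, and every length $b$ above a constant multiple of $\log(mk)$, we also determine the best ratio up to an additive constant. The algorithm for this last result uses only compressed class size predictions and degrades linearly with their error. Our algorithms are deterministic, and our lower bounds also hold for randomized algorithms. Running time is not restricted.

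## 1 INTRODUCTION

Class constraints model servers that can store only a few data sets, or machines that can hold only a few tools. There are $m\ge2$ identical machines with $k$ *class slots* each, and $C\le mk$ classes. Job $j$ has a size $p_j\ge0$ and a class, and it must be placed irrevocably on arrival. A class occupies a slot on every machine that receives one of its jobs. The objective is the makespan, whose offline optimum is $OPT>0$. The *size* $P_c$ of class $c$ is the total size of its jobs.

Without information about the future, the trivial ratio $m$ is optimal (Epstein et al., 2022). Guyot & Lassota (2025) asked which small predictions overcome this bound. They studied predictions of the input, of the actions, and of the class sizes. The last is the shortest. It gives ratio $2+\varepsilon+\ell/OPT$, where $\ell$ is the total error of the predicted sizes.

All three models predict something about each of up to $mk$ classes, and the lower bounds that accompany them concern one model at a time. It therefore remained open how small a useful prediction can be. We show that a constant amount of information per class is needed for every ratio below 2, and for no ratio above 2.

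### PREDICTION MODELS

To cover all models at once, we measure a prediction by its length, as in advice complexity (Böckenhauer et al., 2009; Emek et al., 2011). A *$b$-bit algorithm* knows $m$, $k$, the classes $1,\dots,C$, and $OPT$. Before the first job, it receives $b$ bits from a *predictor* that sees the whole instance. It is *$r$-competitive* if it always produces a feasible schedule of makespan at most $r\cdot OPT$. A randomized algorithm is a distribution over such pairs of predictor and algorithm, and is judged by its expected makespan.

Let $B(r)$ be the least $b$ for which a deterministic $r$-competitive $b$-bit algorithm exists for the given $m$ and $k$.

Revealing $OPT$ strengthens the lower bounds. Our algorithms work equally with any bound $T\ge OPT$, and their guarantees are then relative to $T$. For integer sizes, a bound within a factor $1+\gamma$ of $OPT$ costs $O(1+\log\log(2\,OPT)+\log(1/\gamma))$ further bits.

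Logarithms are binary. A subscript, as in $O_r(\cdot)$, names a parameter on which the hidden constant may depend. All other hidden constants are absolute.

### OUR CONTRIBUTION

Define
$$\varphi(r)=(2-r)^2\log\frac2{r-1},\qquad f_t=\binom kt k^{-t},\qquad \rho=\min\{t\in\mathbb Z_{\ge1}: mf_t\le b\}.$$
We prove the following.

- For $1<r<2$ and $m,k$ sufficiently large in terms of $r$, we have $B(r)=\Theta(\varphi(r)\,mk)$ (Corollary 10).
- For $r>2$ and $m,k$ sufficiently large in terms of $r$, we have $\Omega_r(m)\le B(r)\le O_r(m)+O(\log k)$ (Corollary 13).
- There is an absolute constant $c_0$ such that for all $m\ge2$, $k\ge1$ and $b\ge c_0\log(mk)$, the best ratio with $b$ bits is $\rho\pm O(1)$ (Corollary 17). If also $k\ge\log m$ and $m/b\to\infty$, this equals
$$(1+o(1))\frac{\log(m/b)}{\log\log(m/b)}.$$

Thus ratio $2+\varepsilon$ needs only a constant number of bits per machine, plus $O(\log k)$, in place of one number per class. No prediction model achieves such a saving at ratio $2-\varepsilon$.

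The first two results concern correct predictions, computed from the jobs. The prediction in the third result can be computed from erroneous class sizes alone, with one number derived from them in place of $OPT$. The ratio is then $\rho+O(1)+O(\rho\,\ell/OPT)$ (Theorem 15). In particular, class size predictions can be compressed to one number and $m+O(\log(mk))$ bits while keeping ratio $O(1+\ell/OPT)$.

The threshold has a simple cause. If $C=mk$, a machine with a job of size $OPT$ must still fill its other slots, and typical classes add up to another $OPT$ to its load. To do better, the algorithm must find many classes that are smaller than typical, which takes information about individual classes. For ratio $2+\varepsilon$ typical classes are good enough, and we show that it suffices to describe $O_\varepsilon(m)$ hashed blocks of classes.

### FURTHER RELATED WORK

Without class constraints, very little information is needed. Albers & Hellwig (2017) obtain ratio $4/3+\varepsilon$ with the equivalent of $O_\varepsilon(1)$ bits, and ratio $1+\varepsilon$ with $O_\varepsilon(\log m)$ bits. Lassota et al. (2023) compare minimalistic prediction models for precedence constraints, and Antoniadis et al. (2023) study succinct predictions for paging. We know of no earlier bounds on the prediction length required under class constraints.

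We use several known ideas. Our grouping of jobs resembles the approximation schemes of Jansen et al. (2020) and uses the rounding of Shmoys & Tardos (1993). Following rounded patterns online is as in Albers & Hellwig (2017) and Renault et al. (2015). Lemma 2 is the standard replacement of randomness by a short list (Mehlhorn, 1982; Böckenhauer et al., 2011). Section 3 takes the viewpoint of rate-distortion theory (Shannon, 1959).

The closest combinatorial problem is perfect hashing, which corresponds to classes of sizes 0 and 1. Lemma 3 is a weighted form of the collision counting of Fredman et al. (1984), and Theorem 12 adapts the counting bound of Fredman & Komlós (1984). Groot Koerkamp et al. (2026) give tight space bounds for hashing unweighted keys into bins of bounded capacity. Like them, we repair the overloaded bins of a random assignment (Lemma 14).

### STRUCTURE OF THIS DOCUMENT

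Section 2 develops the common tools. Sections 3, 4 and 5 treat successively shorter predictions, each with an algorithm followed by a lower bound. Section 6 lists what remains open.

## 2 DESCRIBING A SCHEDULE WITH FEW BITS

All lower bounds use *rigid* instances. These have $C=mk$ and $OPT=1$, and they begin with one job of size 0 from each of the classes $1,\dots,mk$. After these jobs, every machine holds exactly $k$ classes and every class is confined to its machine. Zero sizes are only a convenience: replacing them by $\gamma>0$ adds exactly $k\gamma$ to every load, and we may let $\gamma\to0$.

**Lemma 1.** *Let $1\le r<r'$. Suppose that, under some distribution on rigid instances, every fixed assignment of $k$ classes to each machine has makespan below $r'$ with probability at most $\xi$. Then every $r$-competitive $b$-bit algorithm, even a randomized one, has*
$$b\ge\log\frac1\xi-\log\frac{r'-1}{r'-r}.$$

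*Proof.* For fixed coins, the algorithm produces one of at most $2^b$ assignments. Its makespan is therefore below $r'$ with probability at most $2^b\xi$, and it is always at least 1. Hence $r\ge r'-(r'-1)2^b\xi$. $\square$

**Lemma 2.** *Let $\mathcal W$ be a finite set. Suppose that for each $w\in\mathcal W$, a uniformly random permutation is good for $w$ with probability at least $\xi>0$. Then some list of $\lfloor\xi^{-1}\ln|\mathcal W|\rfloor+1$ permutations contains a good one for every $w$.*

*Proof.* A random list of this length fails for a given $w$ with probability less than $1/|\mathcal W|$. $\square$

Predictor and algorithm agree on such lists in advance, so only an index is sent. We also use *dummy classes* of size zero to fill unused slots.

**Blocks** The next lemma separates the large classes from each other without naming them.

**Lemma 3.** *Let a known set of $N$ classes have nonnegative weights $w_c$ of total at most $W$. Let $\theta>0$, and let $g\ge1$ be an integer. The set has a partition into $O(1+W/\theta+N/g)$ blocks of at most $g$ classes such that, in each block, the classes other than a heaviest one weigh at most $\theta$ in total. The partition can be described with $O(1+W/\theta+N/g+\log N)$ bits.*

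*Proof.* Choose $d\ge1$ with $N\le2^d\le2N$. Identify the classes with distinct elements of the field $\mathbb F_{2^d}$, written as $d$-bit vectors, and draw a uniform nonzero element $\alpha$. A *node* of depth $j$ is a $j$-bit string. It holds the classes $c$ for which $\alpha c$ begins with that string. For $c\ne c'$, the element $\alpha(c-c')$ is uniform among the nonzero elements. So $c$ and $c'$ share a node of depth $j$ with probability $(2^{d-j}-1)/(2^d-1)\le2^{-j}$.

Call a node *crowded* if $\sum_{c\ne c'}w_cw_{c'}>\theta^2$, where the sum runs over ordered pairs of its classes. By Markov's inequality, the expected number of crowded nodes is at most
$$\sum_{j\ge0}\min\{2^j,\;2^{-j}W^2/\theta^2\}\le4W/\theta .$$
Fix an $\alpha$ that meets this bound. Starting at the root, split every node that is crowded or has $2^{d-j}>g$ into its two children. At most $4W/\theta+4N/g$ nodes are split, and none has depth $d$. The nonempty leaves are the blocks. They are described by $\alpha$ and one bit per node of the tree.

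If a block has total weight $S$ and largest weight $w^*$, then
$$\theta^2\ge\sum_cw_c(S-w_c)\ge S(S-w^*)\ge(S-w^*)^2.\qquad\square$$

Bounds on the block weights suffice to distribute classes evenly with exact cardinalities.

**Lemma 4.** *Let $N$ classes be partitioned into known blocks. Suppose each block has a known upper bound on its weight, that each bound is at most $\omega$, and that the bounds sum to $\widehat W$. Given integers $k_i\ge0$ with $\sum_ik_i=N$, the algorithm can assign exactly $k_i$ classes to each machine $i$, with total weight at most $k_i\widehat W/N+5\omega$.*

*Proof.* Divide the bound of each block equally among its classes, and call the shares *virtual weights*. Sort the classes by virtual weight, keeping each block contiguous.

Process the machines in turn. Let $\mu$ be the average virtual weight of the remaining classes. Machine $i$ takes $j$ classes from the heavy end of the remaining list and $k_i-j$ from the light end. Their virtual weight is at most $k_i\mu$ for $j=0$ and at least $k_i\mu$ for $j=k_i$, and it grows by at most $\omega$ per step. Choose $j$ so that it lies in $[k_i\mu,k_i\mu+\omega]$. Then $\mu$ never increases, so $\mu\le\widehat W/N$ throughout.

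Each machine receives two intervals of the list, so it receives at most four blocks only in part. Its true weight therefore exceeds its virtual weight by at most $4\omega$. $\square$

**Heavy classes** For the rest of this section, and in the algorithms of Sections 3 and 4, scale the sizes so that the known makespan bound is 1. Let $0<\varepsilon\le1/10$. A *piece* is a set of jobs of one class. We charge one slot per piece, even if two pieces of a class share a machine.

**Lemma 5.** *There is a schedule $S^*$ of pieces, with at most $k$ pieces and load at most $1+5\varepsilon$ per machine, in which every class is either* light *(one piece, of size at most $\varepsilon^2$) or* heavy *(all pieces larger than $\varepsilon^2$).*

*Proof.* In an optimal schedule, call the jobs of class $c$ on machine $i$ a *part*. Parts larger than $\varepsilon$ become pieces and stay where they are. Let $x_{ic}\le\varepsilon$ be the sizes of the other parts of $c$, if there are any, and let $X_c=\sum_ix_{ic}$.

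If $X_c\le\varepsilon$, merge these parts into one new piece. Otherwise, regroup their jobs into new pieces of size in $(\varepsilon,3\varepsilon]$: close a piece once it exceeds $\varepsilon$, and add the remainder to the last closed piece.

Assign a fraction $x_{ic}/X_c$ of each new piece of $c$ to machine $i$. If $X_c=0$, put the piece in the place of any one of the merged parts. This preserves all loads. The fractions that replace a part sum to at most 1, because the number of new pieces is 1 or less than $X_c/\varepsilon$.

Now round as in Shmoys & Tardos (1993). On each machine, order the fractions by nonincreasing piece size and cut them into bins of total fraction 1, the last one possibly smaller. There are no more bins than replaced parts. We have a fractional matching of pieces to bins that covers all new pieces, so its support contains an integral one. The piece in the first bin has size at most $3\varepsilon$. The piece in any later bin is no larger than the fractional load of the preceding bin. Hence all loads are at most $1+3\varepsilon$.

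Each class now has at most one piece of size at most $\varepsilon$. If this piece has size at most $\varepsilon^2$ and the class has another piece, merge it into the other one. That piece grows by a factor of at most $1+\varepsilon$, and $(1+3\varepsilon)(1+\varepsilon)\le1+5\varepsilon$. $\square$

Let $a_i$ be the load of the heavy pieces on machine $i$ in $S^*$. There are at most $2/\varepsilon^2$ such pieces per machine.

A job is *tiny* if its size is at most $\varepsilon^3$. Otherwise it has *type* $j\ge1$ if its size lies in $(\varepsilon^3(1+\varepsilon)^{j-1},\varepsilon^3(1+\varepsilon)^j]$. The *profile* of a heavy piece consists of its number of jobs of each type and its *quota*, which is the total size of its tiny jobs rounded up to a multiple of $\varepsilon^3$. There are $O_\varepsilon(1)$ profiles.

The *filling rule* rebuilds the pieces of a heavy class online. A job of type $j$ goes to a piece that still lacks a job of that type. A tiny job of positive size goes to a piece whose tiny jobs so far total less than its quota. A job of size zero goes to the first piece.

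**Lemma 6.** *Fix any order of the heavy classes. With $O_\varepsilon(m)$ bits, the algorithm learns the profiles of the first, second, … heavy class, and places their pieces so that each machine has the same multiset of profiles as in $S^*$. Suppose the filling rule is applied to some or all jobs of each heavy class, and each piece receives other load of at most $2\varepsilon^3$. Then the pieces on machine $i$ carry load at most $(1+5\varepsilon)a_i$.*

*Proof.* The prediction lists the profiles once by class and once by machine. The algorithm matches equal profiles in the two lists.

The filling rule always finds a piece, since the type counts are exact and the quotas cover the tiny jobs. A quota is exceeded by at most $\varepsilon^3$. So a piece that replaces one of size $s>\varepsilon^2$ with the same profile carries at most $(1+\varepsilon)s+4\varepsilon^3\le(1+5\varepsilon)s$. $\square$

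## 3 BITS PER CLASS: RATIOS BELOW 2

Here the predictor sorts the light classes into a few *groups*, and each machine takes a prescribed mixture of the groups. The main task is to describe the groups with only $O((2-r)^2)$ bits per class when $r$ is close to 2.

**Lemma 7.** *Let $0<\tau<1$ and $1/(1-\tau)\le N\le mk$. Let $N$ classes have nonnegative values $x_c$ from a known set of at most $k+1$ numbers. Suppose they are partitioned into sets $L_1,\dots,L_m$, where $L_i$ has $k_i\ge1$ classes and average value $u_i\le1$.*

*Then there are a partition into at most $2/\tau$ groups $G$, with average values $\bar x_G$, and reals $n_{iG}\ge0$ such that*
$$\sum_Gn_{iG}=k_i,\qquad\sum_in_{iG}=|G|,\qquad\sum_Gn_{iG}\,\bar x_G\le k_i(u_i+\tau).\tag{1}$$
*The groups can be described with $O\big(N(1-\tau)^2\log(2/\tau)+\log(mk)\big)$ bits.*

*Proof.* If $\tau<15/16$, give every class of $L_i$ the label $\lfloor u_i/\tau\rfloor$ and group the classes by label. Machine $i$ takes all $k_i$ units from the group containing $L_i$, whose average is at most $u_i+\tau$. The labels cost $O(N\log(2/\tau))$ bits, which is within the bound.

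Now let $\delta=1-\tau\le1/16$. For a set $S$ of classes, define its *deficit* $z(S)=\sum_{c\in S}(1-x_c)$. Call machine $i$ *critical* if $u_i<\delta$, and let $A$ be the union of the critical sets $L_i$. If $A$ is empty, one group suffices. Otherwise,
$$z(A)\ge(1-\delta)|A|>0,\qquad z(\bar A)\ge0.\tag{2}$$

*Finding a group with large deficit.* Let $h=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$ and $R=\lceil4\delta N/h\rceil\le32\delta^2N+1$. Then $Rh\le4\delta N+h\le N$. Permute the classes uniformly and cut the first $Rh$ positions into $R$ runs of length $h$. Let $G$ be the union of the runs that meet $A$.

Each class of $A$ lies in $G$ with probability $\sigma=Rh/N\ge4\delta$. By symmetry, all classes outside $A$ have equal probability of lying in $G$. So (2) gives $\mathbb E\,z(G)\ge\sigma(1-\delta)|A|$. Also $|G|\le h|G\cap A|$, so $\delta\,\mathbb E|G|\le\sigma|A|/4$. Thus $\Phi=z(G)-\delta|G|$ satisfies
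$$\mathbb E\,\Phi\ge\sigma|A|/2\ge2\delta|A|,\qquad\Phi\le|G|\le h|A|.$$
Consequently, with probability at least $\delta/h\ge4\delta^2$,
$$z(G)\ge\delta|G|+\delta|A|.\tag{3}$$

Apply Lemma 2 to the at most $(2k+2)^N$ pairs $(x,A)$ that satisfy (2). Since $1/\delta\le N\le mk$, an index of $O(\log(mk))$ bits specifies a permutation for which (3) holds. One bit per run then specifies $G$. The groups are $G$ and its complement.

*Choosing the mixtures.* Let $\lambda=\delta|A|/z(G)$. By (3), $\lambda\le1$ and $\lambda|G|\le|A|$. First give each critical machine $k_i\lambda|G|/|A|\le k_i$ units of $G$. These units have deficit $\delta k_i$. In total, this uses a fraction $\lambda$ of $G$, with deficit $\delta|A|$.

By (2), what remains of the two groups has total deficit at least $(1-2\delta)|A|\ge0$. Distribute it over all machines in proportion to their remaining capacities. A critical machine then has average value at most $1-\delta=\tau$. Any other machine has average value at most $1\le u_i+\tau$. $\square$

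**Group Prediction Algorithm** Let $\tau=(r-1)^2$. Choose $\varepsilon$ sufficiently small in terms of $r$, and let $k$ be sufficiently large, in particular $k\ge\varepsilon^{-3}$.

1. The prediction names the heavy classes. Place their pieces by Lemma 6 and serve them by the filling rule.
2. Machine $i$ has $k_i\ge k-2/\varepsilon^2\ge(1-2\varepsilon)k$ slots left. The predictor lets $L_i$ be its light classes in $S^*$, padded with dummies to $k_i$ classes. It rounds each $P_c$ up to a multiple $w_c$ of $\varepsilon/k$, and sets $x_c=kw_c/\Lambda$ with $\Lambda=(1+6\varepsilon)/(1-2\varepsilon)$.
3. The prediction contains the groups of Lemma 7 and the numbers $n_{iG}$, rounded up or down to integers with the same row and column sums. Such a rounding exists by the integrality of flows.
4. For each group, the prediction contains the blocks of Lemma 3, with weights $w_c$, $\theta=\varepsilon^2$ and $g=|G|$, and their exact $w$-weights. Distribute each group by Lemma 4, and send every job of a light class to the machine of its class.

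**Theorem 8.** *For $1<r<2$ and $k$ sufficiently large in terms of $r$, the Group Prediction Algorithm is $r$-competitive and uses $O(\varphi(r)\,mk)$ bits.*

*Proof.* Let $y_i=\sum_{c\in L_i}w_c$. Then $a_i+y_i\le1+6\varepsilon$, so $u_i=ky_i/(\Lambda k_i)\le1$. The weights $w_c$ are at most $2\varepsilon^2$ and lie in a known set of at most $k+1$ values. Hence Lemma 7 applies. The schedule is feasible by the first two conditions in (1).

For each group, rounding $n_{iG}$ adds at most $2\varepsilon^2$ to the load of a machine. Lemma 4, with $\omega=3\varepsilon^2$, adds at most $15\varepsilon^2$. By (1), the light load of machine $i$ is at most $y_i+\Lambda\tau+34\varepsilon^2/\tau$. By Lemma 6, its total load is at most
$$(1+5\varepsilon)(1+6\varepsilon)+\Lambda\tau+34\varepsilon^2/\tau .$$
This tends to $1+\tau<r$ as $\varepsilon\to0$.

Since $(1-\tau)^2\log(2/\tau)\le8\varphi(r)$, the groups cost $O(\varphi(r)mk+\log(mk))$ bits. The heavy classes form a set of at most $m/\varepsilon^2$ out of at most $mk$ classes, which costs $O_r(m\log k)$ bits. The profiles, the integers $n_{iG}$, the $O_r(m)$ blocks and their weights also cost $O_r(m\log k)$ bits. For large $k$, the total is $O(\varphi(r)mk)$. $\square$

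**Theorem 9.** *For $1<r<2$ and $m,k$ sufficiently large in terms of $r$, every $r$-competitive algorithm, even a randomized one, uses $\Omega(\varphi(r)\,mk)$ bits.*

*Proof.* We apply Lemma 1 to two distributions. In both, each class receives its entire size as one job.

*First distribution.* Let $\delta=2-r$, $r'=2-\delta/2$ and $a=\lfloor\delta m/16\rfloor\ge\delta m/32$. Classes $1,\dots,a$ have size 1. Among the others, a uniformly random set of $a(k-1)$ classes has size 0, and the remaining $(m-a)k$ classes have size $1/k$. Then $OPT=1$.

Fix an assignment. It can have makespan below $r'$ only if it puts the unit classes on distinct machines. Each of these machines must then hold more than $\delta k/2-1\ge\delta k/4$ classes of size 0. The total number $Z$ of zero classes on these machines is hypergeometric, with mean at most $ak\cdot a/m\le a\delta k/16$.

The Chernoff bound $\Pr[Z\ge z]\le(e\,\mathbb EZ/z)^z$, for $z\ge\mathbb EZ$, also holds for sampling without replacement (Hoeffding, 1963). With $z=a\delta k/4$, it gives $\xi\le(e/4)^z\le2^{-z/2}$. Hence
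$$b\ge\delta^2mk/256-\log(2/\delta).\tag{4}$$

*Second distribution.* Suppose $r\le5/4$. Let $\eta=2(r-1)$, $r'=1+\eta$ and $u_i=i/(4m)$. Class $i\le m$ has size $1-u_i\ge3/4$. The other $N=m(k-1)$ classes receive *levels* $v_c$, uniformly at random subject to each $u_i$ being used exactly $k-1$ times. Such a class has size $v_c/(k-1)$. Again $OPT=1$.

Fix an assignment. It can have makespan below $r'\le3/2$ only if it puts classes $1,\dots,m$ on distinct machines. For $c>m$, let $y_c=u_i$ if $c$ shares a machine with class $i$. Makespan below $r'$ means that $\sum(v_c-y_c)<\eta(k-1)$ on each machine. The vectors $v$ and $y$ are permutations of each other. Moreover, $1/4-y_c$ lies in $[0,1/4]$ and is constant on each machine. Therefore
$$\sum_c(v_c-y_c)^2=2\sum_cy_c(y_c-v_c)=2\sum_c\Big(\frac14-y_c\Big)(v_c-y_c)\le\frac{\eta N}2.\tag{5}$$

Suppose first that the levels were independent and uniform in $\{u_1,\dots,u_m\}$. Then
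$$\mathbb E\,e^{-(v_c-y_c)^2/\eta}\le\frac1m\sum_{j\in\mathbb Z}e^{-j^2/(16m^2\eta)}\le\frac1m+4\sqrt{\pi\eta}.$$
By Markov's inequality, $\sum_c(v_c-y_c)^2\le\eta N/2$ would have probability at most $e^{N/2}(1/m+4\sqrt{\pi\eta})^N$.

Our distribution is the independent one conditioned on an event of probability $N!/\big((k-1)!^m\,m^N\big)\ge e^{-N}$. So for $m\ge\eta^{-1/2}$, (5) gives $\xi\le(37\sqrt\eta)^N$. Hence
$$b\ge m(k-1)\Big(\frac12\log\frac1{r-1}-6\Big)-1.\tag{6}$$

The theorem follows from (6) if $r-1\le2^{-24}$, and from (4) otherwise. $\square$

Combining the two theorems, we obtain:

**Corollary 10.** *For $1<r<2$ and $m,k$ sufficiently large in terms of $r$, we have $B(r)=\Theta(\varphi(r)\,mk)$.*

## 4 BITS PER MACHINE: RATIOS ABOVE 2

We can no longer name the heavy classes, since that may cost $\Omega(m\log k)$ bits. Instead, each heavy class is placed together with its whole block, and it identifies itself by growing.

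**Block Prediction Algorithm** Suppose $k\ge\varepsilon^{-3}$. The prediction contains the blocks of Lemma 3 for the weights $P_c$, with $W=m$, $\theta=\varepsilon^3$ and $g=\lfloor\varepsilon^3k\rfloor$. There are $O(m/\varepsilon^3)$ blocks, each with at most one heavy class. One bit per block tells whether it is *heavy*, that is, contains a heavy class. For every other block, the prediction gives its weight rounded up to a multiple of $\varepsilon^4$.

1. Order the heavy classes by their blocks, and place their pieces by Lemma 6.
2. For each heavy block, reserve a slot for each of its classes on the machine of the first piece. Reserve one slot for each further piece.
3. Let $k_i$ be the number of slots still free on machine $i$. Add a block of dummies so that the classes outside the heavy blocks number exactly $\sum_ik_i$. Distribute them by Lemma 4, and send their jobs to their machines.
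4. A job from a heavy block goes to the machine of the first piece if the total size of its class so far, including this job, is at most $\varepsilon^3$. Otherwise it is placed by the filling rule.

**Theorem 11.** *For every $r>2$ and all $m,k$, there is a deterministic $r$-competitive algorithm that uses $O_r(m)+O(\log k)$ bits.*

*Proof.* First let $k\ge\varepsilon^{-3}$ and use the Block Prediction Algorithm. By Lemmas 3 and 6, its prediction has $O_\varepsilon(m)+O(\log k)$ bits.

Step 2 reserves one slot per heavy piece and one per light class in a heavy block. Since $S^*$ has at most $mk$ pieces, enough slots remain for Step 3. The light classes of a heavy block have total size at most $\varepsilon^3$, so only its heavy class ever uses the filling rule. Each machine reserves at most $2g/\varepsilon^2\le2\varepsilon k$ slots in Step 2. Thus the schedule is feasible, and $(1-2\varepsilon)k\le k_i\le k$.

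Outside the filling rule, a first piece receives at most $\varepsilon^3$ from light classes and at most $\varepsilon^3$ from its heavy class. By Lemma 6, heavy blocks contribute at most $(1+5\varepsilon)^2$ to any machine.

The other blocks have rounded weights at most $2\varepsilon^2$, and these sum to at most $(1+O(\varepsilon))m$. By Lemma 4, they contribute at most
$$\frac{k\,(1+O(\varepsilon))\,m}{(1-2\varepsilon)\,mk}+10\varepsilon^2=1+O(\varepsilon).$$
The makespan is $2+O(\varepsilon)$, which is at most $r$ for small $\varepsilon$.

If $k<\varepsilon^{-3}$, we can afford $O_\varepsilon(1)$ bits per class. Name the heavy classes and apply Lemma 6. Round the light sizes up to multiples of $\varepsilon/k$, and list them once by class and once by their machine in $S^*$. Matching equal entries gives makespan at most $(1+5\varepsilon)^2+\varepsilon$, which is at most $r$ for small $\varepsilon$. $\square$

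**Theorem 12.** *Let $t\le k$ be an integer and $1\le r<t$. Every $r$-competitive $b$-bit algorithm, even a randomized one, has*
$$b\ge\frac{mf_t}2-1-\log\frac{t-1}{t-r}.$$

*Proof.* Consider the rigid instance in which a uniformly random set of $m$ classes receives one unit job each. Fix an assignment, and let $\xi$ be the probability that its makespan is below $t$.

For comparison, select each class independently with probability $1/k$. A machine holds exactly $t$ selected classes with probability $f_t(1-1/k)^{k-t}\ge f_t/e$. So all machines hold fewer than $t$ with probability at most $e^{-mf_t/e}$.

A binomial variable with integer mean has that mean as a median (Kaas & Buhrman, 1980). So with probability at least $1/2$, at most $m$ classes are selected. Conditioned on its cardinality, such a selection can be extended to a uniformly random set of $m$ classes, and this only increases loads. Hence $\xi/2\le e^{-mf_t/e}\le2^{-mf_t/2}$. Now apply Lemma 1 with $r'=t$. $\square$

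For $t\le k$ we have $t^{-t}\le f_t\le1/t!$. Theorem 11 and Theorem 12 with $t=\lfloor r\rfloor+1$ therefore give:

**Corollary 13.** *For $r>2$ and $m,k$ sufficiently large in terms of $r$, we have $\Omega_r(m)\le B(r)\le O_r(m)+O(\log k)$.*

## 5 FEWER BITS THAN MACHINES

Our last algorithm starts from a forecast $\widehat P_1,\dots,\widehat P_C\ge0$ of the class sizes, not all zero. As in Guyot & Lassota (2025), its error is $\ell=\sum_c|P_c-\widehat P_c|$. Call $T>0$ *admissible* if
$$\sum_c\widehat P_c\le mT\qquad\text{and}\qquad\sum_c\max\{1,\lceil\widehat P_c/T\rceil\}\le mk .$$

The value $OPT+\ell$ is admissible. Indeed, $\sum_c\widehat P_c\le m\,OPT+\ell$, and a class with $q\ge1$ slots in an optimal schedule has $\widehat P_c\le q(OPT+\ell)$. So the least admissible value, which depends only on the forecast, is at most $OPT+\ell$.

We first balance weighted classes with $b$ bits. Throughout, $b\ge c_0\log(mk)$ for a sufficiently large absolute constant $c_0$.

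**Lemma 14.** *Let $0\le s\le m$. Let $k_i=k-1$ for $i\le s$ and $k_i=k$ otherwise, and put $N=mk-s$. Let $N$ classes have weights in $\{0,1/k,\dots,1\}$ of total at most $m$. Then $b$ bits describe an assignment with $k_i$ classes and weight at most $\rho+O(1)$ on each machine $i$.*

*Proof.* Let $t=\rho+K$ for a sufficiently large integer constant $K\ge3$. If $t>k$, any assignment will do, so assume $t\le k$.

*A random assignment.* Assign the classes to the slots uniformly at random. Let $W_i$ be the weight of machine $i$, and let $E_i$ be the $t$-th elementary symmetric polynomial of the weights on it. Call $i$ *overloaded* if $W_i\ge t+1$. Choosing $t$ distinct classes one after another, and using that each weight is at most 1, we see that an overloaded machine has
$$t!\,E_i\ge W_i(W_i-1)\cdots(W_i-t+1)\ge t!\,W_i .$$
Maclaurin's inequality gives $\mathbb E\,E_i\le\binom{k_i}t(m/N)^t$. Let $X$ be the total weight of the overloaded machines, and put $\sigma=s/m$. By Bernoulli's inequality,
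$$\mathbb E\,X\le\sum_i\binom{k_i}t\Big(\frac mN\Big)^t=mf_t\,\frac{1-\sigma t/k}{(1-\sigma/k)^t}\le mf_t .$$
So $X\le2mf_t$ with probability at least $1/2$. There are at most $(k+1)^N$ weight vectors. By Lemma 2, $O(\log(mk))$ bits specify an assignment with $X\le2mf_t$.

*The repair.* If $X=0$, we are done. Otherwise, let $Q$ consist of the overloaded machines and the $\lceil X\rceil$ machines of least weight. Then $|Q|\le3X\le6mf_t\le m$. Since the average machine weight is at most 1, the total weight on $Q$ is at most $X+\lceil X\rceil\le2|Q|$.

Apply Lemma 3 to the classes on $Q$, with $\theta=1$ and $g=N$. This gives $O(|Q|)$ blocks, each of weight at most 2. Redistribute these classes within $Q$ by Lemma 4, using the bound 2 for every block. There are at least $(k-1)|Q|$ such classes, so each machine of $Q$ receives weight $O(1)$. All other machines have weight below $t+1$.

*The length.* The function $x\log(em/x)$ increases on $(0,m]$, and $f_t\ge t^{-t}$. So naming $Q$ costs at most
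$$O(\log m)+6mf_t\log(1/f_t)=O(\log m+t^2mf_t)$$
bits, and the whole description has $O(t^2mf_t+\log(mk))$ bits. From $f_{j+1}\le f_j/(j+1)$ and $mf_\rho\le b$, we get
$$t^2mf_t\le b\,t^2\,\frac{\rho!}{t!}\le\frac{2b}{(K-2)!}.$$
For sufficiently large $K$ and $c_0$, the length is at most $b$. $\square$

**Compressed Class Size Algorithm** The algorithm receives an admissible $T$ and $b$ bits. Let $T'=(1+1/\rho)T$ and $s=\min\{m,mk-C\}$.

1. Set aside one *reserve slot* on each of the first $s$ machines.
2. Pad the classes with dummies to $mk-s$ classes. The predictor rounds $\min\{\widehat P_c/T',1\}$ down to a multiple $w_c$ of $1/k$, and sends the assignment of Lemma 14. This gives every class a *home slot*.
3. When a job arrives, add its size to the running total of its class. For each integer $j\ge1$ such that the total now exceeds $jT'$ for the first time, the class requests a reserve slot. The request is granted if one is left. Place the job in the slot most recently granted to its class, or in the home slot if there is none.

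**Theorem 15.** *Let $b\ge c_0\log(mk)$. For every forecast and every admissible $T$, the algorithm produces a feasible schedule of makespan at most*
$$(\rho+O(1))\,T+OPT+(\rho+2)\,\ell .$$
*In particular, its ratio is at most $\rho+O(1)$ for $\widehat P=P$ and $T=OPT$. With the least admissible $T$, its ratio is at most $\rho+O(1)+O(\rho\,\ell/OPT)$.*

*Proof.* Each slot serves one class, so the schedule is feasible.

Class $c$ makes $n_c=\max\{0,\lceil P_c/T'\rceil-1\}$ requests. Let $d_c$ of them be refused, and put $\widehat n_c=\max\{0,\lceil\widehat P_c/T\rceil-1\}$. The two admissibility conditions give $\sum_c\widehat n_c\le s$. If $n_c>\widehat n_c$, then $P_c>n_cT'$ and $\widehat P_c\le n_cT$, so $P_c-\widehat P_c\ge n_cT/\rho$. Hence $\sum_cn_c\le s+\rho\ell/T$, and
$$T'\sum_cd_c\le(\rho+1)\,\ell.\tag{7}$$

Once a request is refused, all later requests are refused. So the home slot of $c$ receives at most $\min\{P_c,T'\}$ if $c$ obtains a reserve slot, and at most $\min\{P_c,T'\}+d_cT'$ otherwise. Moreover,
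$$\min\{P_c,T'\}\le(w_c+1/k)\,T'+|P_c-\widehat P_c| .$$

Consider the reserve slot granted for the $j$-th request of $c$. After each job placed in it, the running total of $c$ lies in $(jT',(j+1+d_c)T']$. The first of these jobs has size at most $OPT$, so the slot receives at most $OPT+(1+d_c)T'$.

A machine has at most one reserve slot, and each term $d_cT'$ occurs at most once in its load. By Lemma 14 and (7), the load is at most $(\rho+O(1))T'+OPT+(\rho+2)\ell$. Finally, $(\rho+O(1))T'=(\rho+O(1))T$. $\square$

**Theorem 16.** *For $b\ge1$, every $b$-bit algorithm, even a randomized one, has competitive ratio at least $\rho-10$.*

*Proof.* This is trivial for $\rho\le11$. Otherwise let $t=\rho-2\ge10$. Since $f_{k+1}=0$, we have $t<k$. By the definition of $\rho$,
$$mf_t\ge(t+1)\,mf_{t+1}>(t+1)\,b .$$
If the algorithm were $(t-1)$-competitive, Theorem 12 would give $(t-1)b/2<1+\log(t-1)$. This is false for $t\ge10$. $\square$

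The last two theorems determine the trade-off:

**Corollary 17.** *For all $m\ge2$, $k\ge1$ and $b\ge c_0\log(mk)$, the best competitive ratio of a $b$-bit algorithm, deterministic or randomized, is $\rho\pm O(1)$.*

The asymptotic form in the introduction follows from $t^{-t}\le f_t\le1/t!$ for $t\le k$.

For deterministic algorithms, some lower limit on $b$ is necessary. Suppose $t\le k$ and $t2^b\le m$. On the rigid prefix, the algorithm produces one of at most $2^b$ assignments. From each of them, choose $t$ classes that share a machine, and give one unit job to every chosen class. Then $OPT=1$, while the makespan is at least $t$. In particular, knowing $OPT$ alone gives no deterministic ratio below $\min\{m,k\}$.

## 6 CONCLUSION AND FUTURE WORK

The information needed for online class constraint scheduling falls into three regimes. For fixed ratios below 2, it is proportional to the number of class slots. For fixed ratios above 2, it is proportional to the number of machines, up to an additive $O(\log k)$. With fewer bits than machines, down to logarithmic length, the best ratio is $\rho\pm O(1)$. The guarantee $2+\varepsilon$ of Guyot and Lassota thus lies just above the point at which information about individual classes becomes unavoidable.

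Three questions remain. At $r=2$ exactly, our results give $B(2)=\Omega(m)$ and $B(2)=o(mk)$ as $m,k\to\infty$, but not the order of growth. We bounded the effect of errors only in Section 5, so it is open whether ratio $2+\varepsilon+O(\ell/OPT)$ is possible with $O_\varepsilon(m)+O(\log k)$ bits for a natural error measure $\ell$. Finally, the lists from Lemma 2 are not explicit, and explicit constructions would be a step towards efficient implementations.
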